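\documentclass[journal,twocolumn,11pt,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\De}{D_{\epsilon}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\Cx}{\widetilde{C}_x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Direct Proof of the $\Sigma\Delta$ Guarantee for One-Bit Compressed Sensing on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a point on a manifold from one-bit $\Sigma\Delta$ quantized Gaussian, partial circulant, or bounded orthonormal measurements.
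Iwen, Lybrand, Nelson, and Saab showed that a two-step algorithm does this to the accuracy of a given Geometric Multi-Resolution Analysis.
Their proof rests on a binary embedding theorem, and through it on several restricted isometry theorems.
We prove their result from textbook inequalities, with one covering estimate and one concentration lemma serving all three ensembles.
The error bound we obtain has the explicit constant $8$.
\end{abstract}

\section{Introduction}
In compressed sensing \cite{crt,donoho}, a structured signal is reconstructed from a small number of random linear measurements, which in practice must first be quantized.
Iwen et al.~\cite{ikkm} studied one-bit quantization for signals on a manifold that is known through a Geometric Multi-Resolution Analysis (GMRA) \cite{acm}.
At level $j$, a GMRA consists of centers about $2^{-j}$ apart, each with an approximate tangent plane.
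Iwen, Lybrand, Nelson, and Saab \cite{ilns} replaced the scalar quantizer of \cite{ikkm} by a noise shaping one.
They showed that choosing a center and then solving a least squares problem on its plane gives an error of order $2^{-j}$, for structured as well as Gaussian measurements.
Our purpose is to give a simpler proof of this result, \cite[Theorem~2]{ilns}.

The difficulty is to show that a certain structured random matrix roughly preserves distances on a set of small Gaussian width.
We do this in two short steps.
First, after random sign changes, such a set has small covering numbers in a Fourier-type maximum norm; this follows from Maurey's sampling argument and the minimax theorem (Lemma~\ref{lem:cover}).
Second, the quadratic process to be controlled has subgaussian increments in that norm once it is divided by a suitable random number, so Dudley's inequality applies to it directly (Lemma~\ref{lem:quad}).
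No restricted isometry property (RIP), Johnson--Lindenstrauss theorem, chaos inequality, or majorizing measure is used.

\section{Background}
An $r^{\text{th}}$ order $\Sigma\Delta$ quantizer maps $y\in\R^m$ to $\Qc(y)\in\{\pm b\}^m$ in such a way that
\[
 y-\Qc(y)=\nabla^r u ,
\]
where $(\nabla u)_i=u_i-u_{i-1}$ and $u_i=0$ for $i\le0$.
It is \emph{stable}, with input range $\theta\in(0,1)$ and constant $C(r)$, if $\|u\|_\infty\le C(r)b$ whenever $\|y\|_\infty\le\theta b$.
The schemes of \cite{gunturk,dgk} satisfy $C(r)\le(C_0r)^r$, where $C_0$ depends only on $\theta$.

The argument in \cite{ilns} quotes the binary embedding theorem of Huynh and Saab \cite[Theorem~5.2]{hs} for these quantizers, and that is where its work is done.
Huynh and Saab prove an RIP for a condensed version of the measurement matrix, building on the RIP for bounded orthonormal systems \cite{rv} and on the chaos and circulant theorems of \cite{kmr}.
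They pass from sparse vectors to general sets by the multiresolution RIP theorem of \cite{ors}, which relies on \cite{kw} and generic chaining.
Mendelson \cite{mendelson} later gave another proof of this last step, again from an RIP and the majorizing measure theorem, and Dirksen \cite{dirksen} streamlined the chaos bound.
Lemmas~\ref{lem:sign}--\ref{lem:embed} below replace this entire chain.

Several of our ingredients are borrowed.
The outline of the analysis of the algorithm is that of \cite{ilns}, and Lemma~\ref{lem:noise} is a version of \cite[Lemma~4.5]{hs}, which we reprove.
Maurey's argument \cite{pisier} was combined with Dudley's inequality for sparse vectors in \cite{rv}, and with duality of covering numbers for general sets in \cite{bdn}.
The splitting of increments and the closing quadratic inequality in Lemma~\ref{lem:quad} follow \cite[Lemma~3.2 and Corollary~3.3]{kmr}.
The steps we have not seen elsewhere are the minimax argument in Lemma~\ref{lem:cover} and the normalization in Lemma~\ref{lem:quad}.

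\section{Problem Formulation and Notation}
Let $N\ge2$ and $L:=\log(2N)$.
Constants implied by $\lesssim$ and $\gtrsim$ depend at most on $\theta$ unless we say otherwise; in a hypothesis, they are taken sufficiently large.
For bounded $T\subset\R^N$ and a standard Gaussian vector $g$, put $h_T(y):=\sup_{t\in T}\ip{t}{y}$ and
\[
 w(T):=\E h_T(g),\qquad \rad(T):=\sup\nolimits_{t\in T}\|t\|_2 .
\]

\emph{The manifold.}
Let $K\subset(1-\mu)B_2^N$ be a compact $d$-dimensional manifold with a GMRA in the sense of \cite{im}, and fix a level $j\ge j_0$, $j\ge1$, as in \cite{ilns}.
Of the assumptions made there we need only the following.
\begin{enumerate}
\item[G1.] There are finitely many centers $c_{j,k}\in B_2^N$, any two more than $C_12^{-j}$ apart. The map $P_{j,k}$ is the orthogonal projection onto a $d$-dimensional affine space through $c_{j,k}$.
\item[G2.] Let $c_{j,k_j(z)}$ be a center nearest to $z$. If $x\in K$ and $\|x-c_{j,k}\|_2$ is at most
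\[
 16\max\{\|x-c_{j,k_j(x)}\|_2,\;C_12^{-j-1}\},
\]
then $\|x-P_{j,k}x\|_2\le\Cx2^{-j}\le\mu$.
\end{enumerate}
Define $\hat K_j:=\{P_{j,k_j(z)}z:\|z\|_2\le1\}\cap B_2^N$ and
\[
 S:=K\cup\hat K_j,\qquad R:=\rad(S-S).
\]
Every center belongs to $S$.
We also write $F_k:=\{z\in B_2^N:P_{j,k}z=z\}$ and $F:=\bigcup_kF_k$.

\emph{The measurements.}
We observe $q:=\Qc(\Phi x)$ for some $x\in K$, where $\Phi:=A\De$ and $\De$ is a diagonal matrix of independent random signs, independent of $A\in\R^{m\times N}$.
Let $U\in\R^{N\times N}$ satisfy $U^TU=NI$ and $|U_{kl}|\le\sqrt2$.
The matrix $A$ is one of the following.
\begin{itemize}
\item Gaussian: its entries are independent standard normal variables.
\item Bounded orthonormal (BOE): its rows are $\xi_ia_i$, where the $a_i$ are independent, uniformly chosen rows of $U$.
\item Partial circulant (PCE): $Ax=D_\xi(\sigma*x)_\Omega$, where $*$ is cyclic convolution and $\Omega$ is a fixed set of $m$ indices.
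\end{itemize}
Here $\xi$ and $\sigma$ are further independent vectors of random signs.
The row signs $\xi$ are part of \cite[Construction~1.3]{hs}, the model on which \cite{ilns} relies.
In the Gaussian and PCE cases we take $U$ to be the Hartley matrix, $U_{kl}=\cos(2\pi kl/N)+\sin(2\pi kl/N)$.
In every case, define
\[
 \|x\|_U:=\|Ux\|_\infty\ge\|x\|_2 .
\]

\emph{The condensation.}
Let $m=p\lambda$ with $\lambda=r\tl-r+1$, and let the row vector $v=(v_0,\dots,v_{\lambda-1})$ list the coefficients of $(1+z+\dots+z^{\tl-1})^r$.
Set
\[
 V:=\frac{I_p\otimes v}{\|v\|_2\sqrt p},\qquad\text{so that}\qquad VV^T=\frac{I_p}{p}.
\]
The matrix $\widetilde V$ of \cite{ilns} is $\frac98V$; the factor has no effect on the algorithm.

\emph{Tools.}
Let $\Nc(X,\tau)$ be the least number of $\|\cdot\|_U$-balls of radius $\tau$ that cover $X$, and let
\[
 \Gamma(X):=\int_0^\infty\sqrt{\log\Nc(X,\tau)}\,d\tau .
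\]
Besides Hoeffding's inequality and the bilinear minimax theorem, we use three textbook facts about bounded subsets of $\R^N$.
\begin{itemize}
\item Gaussian concentration \cite[Theorem~5.5]{blm}: if $T\subset\rho B_2^N$ and $\beta>0$, then $\E e^{\beta h_T(g)}\le e^{\beta w(T)+\beta^2\rho^2/2}$.
\item Sudakov's inequality \cite[Theorem~3.18]{lt}: $T$ has a Euclidean $\rho$-net $T'\subset T$ with $\log|T'|\lesssim w^2(T)/\rho^2$.
\item Dudley's inequality \cite[Corollary~2.2.5]{vw}: let $f$ be a continuous random process on $X\ni0$ with $f(0)=0$ and $\|f(x)-f(x')\|_{\psi_2}\le\|x-x'\|_U$, where $\psi_2$ denotes the subgaussian norm. Then $\|\sup_X|f|\|_{L^s}\lesssim\sqrt s\,\Gamma(X)$ for all $s\ge1$.
\end{itemize}

\section{Main Results}
The algorithm below is that of \cite{ilns}. Ties may be broken arbitrarily.

\begin{algorithm}
\caption{Reconstruction \cite{ilns}}\label{alg}
\textbf{Step 1:} Let $k'$ minimize $\|V(\Qc(\Phi c_{j,k})-q)\|_2$ over $k$.

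\textbf{Step 2:} If that minimum is $0$, return $x^\sharp=c_{j,k'}$.
Otherwise return a minimizer $x^\sharp$ of $\|V(\Phi z-q)\|_2$ over $z\in F_{k'}$.
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\nu>0$ and $0<\delta\le\min\{1,C_1\}2^{-j-1}$.
Let $\Qc$ be a stable $r^{\text{th}}$ order $\Sigma\Delta$ quantizer with $b=(1-\alpha)\sqrt m$, where $0\le\alpha\le\frac12$.
Assume that
\begin{gather}
 p\gtrsim(1+\nu)^2\log^4(N)\,\delta^{-4}R^2w^2(S-S),\label{eq:p}\\
 C(r)(2r)^r\sqrt m\,\lambda^{1/2-r}\le\delta.\label{eq:lambda}
\end{gather}
Then, with probability greater than $1-e^{-\nu}$, Algorithm~\ref{alg} achieves
\[
 \|x^\sharp-x\|_2\le8\max\{\Cx2^{-j},\delta\}\quad\text{for all }x\in K .
\]
\end{thm}

Remark~\ref{rem:source} checks that this contains \cite[Theorem~2]{ilns}.

\begin{proof}
If $R\le\delta$, there is only one center by G1.
Then $x^\sharp\in F\subset S$, so $\|x^\sharp-x\|_2\le\delta$.
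Assume from now on that $R>\delta$.
Write $|t|_\delta:=\max\{\|t\|_2,\delta\}$ and
\begin{equation}\label{eq:T}
 T:=\{0\}\cup\Big\{\frac{x-z}{|x-z|_\delta}:x\in K,\ z\in F\Big\}.
\end{equation}
Put $s:=\nu+2$ and $\omega:=3R\delta^{-2}w(S-S)$, so that \eqref{eq:p} gives $m\ge p\gtrsim s^2L^4\omega^2$.
Lemma~\ref{lem:width} and the relations $2w(S)=w(S-S)\ge\sqrt{2/\pi}\,R$ show that $\omega\ge\max\{1,w(S),w(T)\}$.

By Lemma~\ref{lem:embed}, outside an event of probability $4e^{-s}$ the matrix $M:=V\Phi$ satisfies
\begin{equation}\label{eq:embed}
 \big|\|Mt\|_2^2-\|t\|_2^2\big|\le\tfrac12\quad\text{for all }t\in T.
\end{equation}
Next apply Lemma~\ref{lem:sign} to the rows of $\pm\Phi$ in the Gaussian case, and to those of $\pm\Phi/\sqrt2$, given $A$, in the other two.
Outside an event of probability $e^{-s}$, all $z\in S$ satisfy $\|\Phi z\|_\infty\le3\omega+3\sqrt{s+\log(2m)}$.
This is at most $\theta b$ because $m\gtrsim s^2\omega^2$.
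Lemma~\ref{lem:noise} and \eqref{eq:lambda} now give
\begin{equation}\label{eq:noise}
 \|V\Qc(\Phi z)-Mz\|_2\le\delta\quad\text{for all }z\in S.
\end{equation}
Since $5e^{-s}<e^{-\nu}$, we may assume \eqref{eq:embed} and \eqref{eq:noise}.

For $x\in K$ and $z,z'\in F$ we claim that
\begin{multline}\label{eq:compare}
 \|M(x-z')\|_2\le\|M(x-z)\|_2+4\delta\\
 \Longrightarrow\quad\|x-z'\|_2\le8|x-z|_\delta .
\end{multline}
This is clear if $\|x-z'\|_2\le\delta$. Otherwise \eqref{eq:embed} gives
\begin{align*}
 \|x-z'\|_2&\le\sqrt2\,\|M(x-z')\|_2\\
 &\le\sqrt3\,|x-z|_\delta+4\sqrt2\,\delta\le8|x-z|_\delta .
\end{align*}
We use \eqref{eq:compare} once for each step of the algorithm.

By \eqref{eq:noise}, the objective of Step~1 is within $2\delta$ of $\|M(x-c_{j,k})\|_2$.
Hence \eqref{eq:compare} applies to $z'=c_{j,k'}$ and $z=c_{j,k_j(x)}$.
By G2, $\|x-P_{j,k'}x\|_2\le\Cx2^{-j}\le\mu$, and in particular $P_{j,k'}x\in F_{k'}$.

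The objective of Step~2 is within $\delta$ of $\|M(x-z)\|_2$, and if Step~2 returns the center without optimizing, then $\|M(x-x^\sharp)\|_2\le2\delta$.
In both cases \eqref{eq:compare} applies to $z'=x^\sharp$ and $z=P_{j,k'}x$, which proves the theorem.
\end{proof}

\begin{remark}\label{rem:source}
Theorem~2 of \cite{ilns} assumes $r=O(j)$, $\alpha^{-1}\gtrsim R^22^{2(j+1)}$, and, with $\gamma:=\|v\|_1/\|v\|_2$,
\begin{multline}\label{eq:source}
 m^{\frac{r-1}{r-1/2}}\gtrsim\gamma^2(1+\nu)^2\log^4(N)\,j^22^{4j}\\
 \times R^2\max\{R^2,w^2(S-S)\}.
\end{multline}
Its statement leaves $p$ and the exact order $r$ unspecified.
They are fixed in the proof of \cite[Lemma~3]{ilns}: one takes $\Lambda:=m^{(r-1)/(r-1/2)}/p\gtrsim j^2$ and $r=\lfloor(\Lambda/2eC_0)^{1/2}\rfloor$, for schemes with $C(r)\le(C_0r)^r$.

These conditions imply ours with $\delta=\min\{1,C_1\}2^{-j-1}$; as in \cite{ilns}, constants here may depend on $C_1$.
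We may assume $R>\delta$, since the other case needed no hypotheses.
Then $\alpha\le\frac12$.
Since $\|v\|_1=\tl^r$ and $\|v\|_\infty\le\tl^{r-1}$, we have $\gamma^2\ge\tl\ge\lambda/r$, so $\gamma^2j^2\gtrsim\lambda$.
The left side of \eqref{eq:source} is at most $p\lambda$, and \eqref{eq:p} follows.
The left side of \eqref{eq:lambda} equals
\[
 C(r)(2r)^r\Lambda^{1/2-r}\le\sqrt\Lambda\,\Big(\frac{2C_0r^2}{\Lambda}\Big)^r\le\sqrt\Lambda\,e^{-r},
\]
which is at most $\delta$ because $\Lambda\gtrsim j^2$.
Finally, \cite{ilns} absorbs additive terms $2^{-j}$ into $\Cx2^{-j}$; that is, it regards $\Cx$ as bounded below.
With the same convention our conclusion is $\|x^\sharp-x\|_2\lesssim\Cx2^{-j}$, and the constant no longer depends on $r$.
\end{remark}

We turn to the lemmas. The first two are deterministic.

\begin{lem}\label{lem:noise}
If $\|y\|_\infty\le\theta b$, then
\[
 \|V(y-\Qc(y))\|_2\le C(r)(2r)^r\,b\,\lambda^{1/2-r}.
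\]
\end{lem}
\begin{proof}
The vector $v$ is a palindrome, so entry $i$ of $(I_p\otimes v)\nabla^ru$ is $\sum_lv_l(\nabla^ru)_{i\lambda-l}$.
Since $(1+\dots+z^{\tl-1})^r(1-z)^r=(1-z^{\tl})^r$, this equals $\sum_k(-1)^k\binom rku_{i\lambda-k\tl}$, which has modulus at most $2^rC(r)b$.
It remains to note that $\|v\|_2\ge\|v\|_1/\sqrt\lambda\ge(\lambda/r)^r/\sqrt\lambda$.
\end{proof}

The next lemma is needed because the feasible set $F_{k'}$ need not be contained in $S$.

\begin{lem}\label{lem:width}
If $R>\delta$, the set $T$ in \eqref{eq:T} satisfies $w(T)\le3R\delta^{-2}w(S-S)$.
\end{lem}
\begin{proof}
Let $H:=\conv(S-S)$, $x\in K$, and $z\in F_k$.
By G1, every point of $F_k$ within $\delta$ of $c_{j,k}$ has $c_{j,k}$ as its unique nearest center, and so lies in $S$.
As $F_k$ is convex and $\|z-c_{j,k}\|_2\le|x-z|_\delta+R$, it follows that $c_{j,k}-z\in\delta^{-1}(|x-z|_\delta+R)H$.
Adding $x-c_{j,k}\in H$ and dividing by $|x-z|_\delta\ge\delta$ gives $T\subset3R\delta^{-2}H$.
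\end{proof}

In the remaining lemmas $T$ is arbitrary. We begin with the standard comparison between signs and Gaussians.

\begin{lem}\label{lem:sign}
Let $T\subset\rho B_2^N$ and $s>0$.
Suppose each of the random vectors $y_1,\dots,y_n$ is either standard Gaussian or equal to $\De z$ for a fixed $z\in[-1,1]^N$.
Then with probability at least $1-e^{-s}$,
\[
 \max\nolimits_ih_T(y_i)\le2w(T)+2\rho\sqrt{s+\log n}.
\]
\end{lem}
\begin{proof}
Given $z$, take signs $\zeta_l$ of mean $z_l$ and standard normal variables $g_l'$, independent of each other and of $\epsilon$.
Then $g=(\epsilon_l\zeta_l|g_l'|)_l$ is standard Gaussian, and $\E[g\mid\epsilon]=\sqrt{2/\pi}\,\De z$.
Since $e^{\beta h_T}$ is convex, Jensen's inequality shows that the Gaussian concentration bound also holds with $\sqrt{2/\pi}\,\De z$ in place of $g$.
By Chernoff's bound, $h_T$ of either vector exceeds $w(T)+\rho\sqrt{2(s+\log n)}$ with probability at most $e^{-s}/n$.
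Take a union bound and use $\sqrt\pi<2$.
\end{proof}

\begin{lem}\label{lem:cover}
Let $T\subset B_2^N$, $\omega\ge\max\{1,w(T)\}$, and $s\ge1$.
With probability at least $1-2e^{-s}$,
\[
 \Gamma(\De T)\lesssim\sqrt s\,\omega L^2 .
\]
\end{lem}
\begin{proof}
Let $Y_n$ be the set of averages of $n$ vertices of $B_1^N$, with repetition allowed, so that $|Y_n|\le e^{nL}$.
Given $y\in B_1^N$, average $n$ independent random vertices of mean $y$ to get $\hat y\in Y_n$.
Hoeffding's inequality gives Maurey's estimates
\begin{equation}\label{eq:maurey}
 \E\|U(\hat y-y)\|_\infty,\ \E\|U^T(\hat y-y)\|_\infty\le2\sqrt{L/n}.
\end{equation}
Put $W:=8\omega\sqrt s$, $\rho_n:=\omega/\sqrt{nL}$, and $T_n:=(T-T)\cap\rho_nB_2^N$, so that $w(T_n)\le2\omega$.
Apply Lemma~\ref{lem:sign} to $T_n$ and the vectors $\De U^Ty/\|U^Ty\|_\infty$, $0\ne y\in Y_n$, with $2sn$ in place of $s$.
Outside an event of probability $\sum_ne^{-2sn}\le e^{-s}$, for every $n\ge1$,
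\[
 \ip{U\De t}{y}\le W\|U^Ty\|_\infty\qquad(t\in T_n,\ y\in Y_n).
\]
For general $y\in B_1^N$, apply this to $\hat y$ and take expectations. By \eqref{eq:maurey},
\[
 \ip{U\De t}{y}-W\|U^Ty\|_\infty\le2W\sqrt{L/n}.
\]
The left side is $\min_{z\in B_1^N}\ip{U(\De t-Wz)}{y}$.
Maximizing over $y\in B_1^N$ and exchanging the maximum with the minimum, we obtain
\[
 \min_{z\in B_1^N}\|\De t-Wz\|_U\le2W\sqrt{L/n}\qquad(t\in T_n).
\]
Now apply \eqref{eq:maurey} to the minimizing $z$.
It shows that each point of $\De T_n$ is within $a/\sqrt n$ of $WY_n$ in the norm $\|\cdot\|_U$, where $a:=4W\sqrt L$.
By Sudakov's inequality, $T\subset T'+T_n$ with $\log|T'|\lesssim nL$.
Hence $\log\Nc(\De T,a/\sqrt n)\lesssim nL$ for all $n$, and so
\begin{equation}\label{eq:entropy}
 \log\Nc(\De T,\tau)\lesssim La^2/\tau^2\qquad(0<\tau\le a).
\end{equation}

Lemma~\ref{lem:sign}, with $z$ ranging over the rows of $\pm U/\sqrt2$, shows that $\|\De t\|_U\le a$ on $T$ outside another event of probability $e^{-s}$.
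The integrand of $\Gamma$ then vanishes for $\tau\ge a$, and comparing volumes gives $\log\Nc(\De T,\tau)\le N\log(1+2a/\tau)\le2Na/\tau$.
Using this for $\tau\le a/N$ and \eqref{eq:entropy} for larger $\tau$, we find $\Gamma(\De T)\lesssim a+a\sqrt L\log N\lesssim\sqrt s\,\omega L^2$.
\end{proof}

\begin{lem}\label{lem:quad}
Let $B$ be a random linear map from $\R^N$ to a Euclidean space.
Suppose that $B$ has independent centered normal entries of variance $1/p$, or that it is a finite sum of independent, symmetrically distributed linear maps $B_k$ which always satisfy
\begin{equation}\label{eq:cond}
 \sum\nolimits_k\ip{B_kx}{y}^2\le\|x\|_U^2\|y\|_2^2/p\quad\text{for all }x,y.
\end{equation}
Let $X\ni0$ be a bounded set on which $\E\|Bx\|_2^2\le2$.
If $s\ge1$ and $p\gtrsim s\,\Gamma(X)^2$, then with probability at least $1-e^{-s}$,
\[
 \Delta:=\sup\nolimits_{x\in X}\big|\|Bx\|_2^2-\E\|Bx\|_2^2\big|\le\tfrac14 .
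\]
\end{lem}
\begin{proof}
Let $B'$ be an independent copy of $B$, and let $G_\pm:=B\pm B'$.
If $y$ is a function of $G_+$ with $\|y\|_2\le1$, then
\begin{equation}\label{eq:subg}
 \|\ip{G_-x}{y}\|_{\psi_2}\lesssim\|x\|_U/\sqrt p\qquad(x\in\R^N).
\end{equation}
In the normal case this holds because $G_-$ and $G_+$ are independent.
In the other case, exchange each pair $B_k,B_k'$ independently with probability $\frac12$.
This preserves the joint law, fixes $G_+$, and turns $G_-$ into $\sum_k\pm(B_k-B_k')$ with random signs.
So \eqref{eq:subg} follows from Hoeffding's inequality and \eqref{eq:cond}.
Replacing $B'$ by $-B'$ shows that \eqref{eq:subg} also holds with $G_+$ and $G_-$ interchanged.

Let $Z:=\sup_X\|Bx\|_2+\sup_X\|B'x\|_2$ and, with the convention $0/0=0$,
\[
 f(x):=\frac{\|Bx\|_2^2-\|B'x\|_2^2}{Z}=\frac{\ip{G_-x}{G_+x}}{Z}.
\]
Since $\|G_\pm x\|_2\le Z$ on $X$, for $x,x'\in X$ we have
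\begin{multline*}
 |f(x)-f(x')|\le\Big|\Big\langle G_-(x-x'),\frac{G_+x}{\|G_+x\|_2}\Big\rangle\Big|\\
 +\Big|\Big\langle G_+(x-x'),\frac{G_-x'}{\|G_-x'\|_2}\Big\rangle\Big| .
\end{multline*}
By \eqref{eq:subg}, each term has $\psi_2$-norm $\lesssim\|x-x'\|_U/\sqrt p$.
Dudley's inequality therefore gives $\|\sup_X|f|\|_{L^{2s}}\le\kappa$ with $\kappa\lesssim\Gamma(X)\sqrt{s/p}$.
Now $\Delta\le\E_{B'}[Z\sup_X|f|]$ and $\sup_X\|Bx\|_2^2\le2+\Delta$, so the Jensen and Cauchy--Schwarz inequalities yield
\[
 \|\Delta\|_{L^s}\le\kappa\|Z\|_{L^{2s}}\le2\kappa\,(2+\|\Delta\|_{L^s})^{1/2}.
\]
The norm $\|\Delta\|_{L^s}$ is finite, as $B$ is normal or bounded.
The hypothesis on $p$ makes $\kappa$ small enough to force $\|\Delta\|_{L^s}\le1/(4e)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:embed}
Let $0\in T\subset B_2^N$, $\omega\ge\max\{1,w(T)\}$, and $s\ge1$.
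If $p\gtrsim s^2L^4\omega^2$, then $M=V\Phi$ satisfies \eqref{eq:embed} with probability at least $1-4e^{-s}$.
\end{lem}
\begin{proof}
Condition on a value of $\De$ for which the bound of Lemma~\ref{lem:cover} holds, and let $X:=\De T$, so that $p\gtrsim s\,\Gamma(X)^2$.
Since $\De$ is an isometry, it suffices to show that $|\|VAx\|_2^2-\|x\|_2^2|\le\frac12$ on $X$ with probability at least $1-2e^{-s}$.
The columns $V_i$ of $V$ satisfy
\begin{equation}\label{eq:V}
 \sum\nolimits_i\ip{V_i}{y}^2=\|y\|_2^2/p,\qquad\sum\nolimits_i\|V_i\|_2^2=1 .
\end{equation}

\emph{Gaussian.} The matrix $VA$ has independent centered normal entries of variance $1/p$, so $\E\|VAx\|_2^2=\|x\|_2^2$ and Lemma~\ref{lem:quad} applies.

\emph{BOE.} Here $VAx=\sum_i\xi_i\ip{a_i}{x}V_i$, with $|\ip{a_i}{x}|\le\|x\|_U$ and $\E\ip{a_i}{x}^2=\|x\|_2^2$.
By \eqref{eq:V}, condition \eqref{eq:cond} holds and $\E\|VAx\|_2^2=\|x\|_2^2$. Lemma~\ref{lem:quad} applies again.

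\emph{PCE.} We use Lemma~\ref{lem:quad} once for $\xi$ and once for $\sigma$.
Let $H_x$ be the $m\times N$ matrix of $\sigma\mapsto(\sigma*x)_\Omega$.
Its rows $h_i^T$ have norm $\|x\|_2$.
Its operator norm is at most the largest modulus of a discrete Fourier coefficient of $x$, hence at most $\|x\|_U$, because $|\hat x_k|^2=\frac12((Ux)_k^2+(Ux)_{-k}^2)$.
Consider
\[
 \Bc x:=VD_\xi H_x=\sum\nolimits_i\xi_iV_ih_i^T,
\]
a linear function of $x$ with values in $\R^{p\times N}$, which we equip with the Frobenius norm.
By \eqref{eq:V}, $\E\|\Bc x\|_F^2=\|x\|_2^2$, and for every $Y\in\R^{p\times N}$,
\[
 \sum_i\ip{V_ih_i^T}{Y}^2\le\|x\|_2^2\sum_i\|Y^TV_i\|_2^2=\frac{\|x\|_2^2\|Y\|_F^2}{p}.
\]
Thus $\|\Bc x\|_F^2$ is within $\frac14$ of $\|x\|_2^2$ on $X$, with probability at least $1-e^{-s}$.
Fix such a $\xi$.
Then $VAx=\sum_k\sigma_k(\Bc x)e_k$ has second moment $\|\Bc x\|_F^2\le2$ on $X$.
It satisfies \eqref{eq:cond}, since $\|(\Bc x)^Ty\|_2\le\|x\|_U\|y\|_2/\sqrt p$.
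So $\|VAx\|_2^2$ is within $\frac14$ of $\|\Bc x\|_F^2$ on $X$, again with probability at least $1-e^{-s}$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} works for any $\omega\ge\max\{1,w(S),w(T)\}$.
A GMRA has $O(2^{dj})$ centers at level $j$ and $w(F_k)\le\sqrt d$, so Gaussian concentration gives $w(F)\lesssim\sqrt{dj}$.
Since $S\subset K\cup F$ and $\delta T\subset\conv(\{0\}\cup(K-F))$, condition \eqref{eq:p} may be replaced by
\[
 p\gtrsim(1+\nu)^2\log^4(N)\,\delta^{-2}\big(w^2(K)+dj\big).
\]
This has $2^{2j}$ where \eqref{eq:source} has $2^{4j}$.
\end{remark}

\begin{remark}
Apart from Lemma~\ref{lem:noise}, the proof uses only $VV^T=I_p/p$.
For distributed noise shaping \cite{cg} with parameter $\beta>1$, one has $(y-\Qc(y))_l=u_l-\beta u_{l-1}$ on each block of length $\lambda$, with $u_0=0$.
With $v=(\beta^{-1},\dots,\beta^{-\lambda})$, the weighted sum over a block telescopes to $\beta^{-\lambda}u_\lambda$.
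For such a scheme with stability constant $C$, Theorem~\ref{thm:main} therefore holds with $C\sqrt m\,\beta^{1-\lambda}\le\delta$ in place of \eqref{eq:lambda}.
\end{remark}

\end{document}
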